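# An exact Kantorovich type criterion for inexact Newton methods with a small center-Lipschitz constant

Claude

*Autonomous unpublished manuscript*

**MSC:** 65H10, 65J15, 47J25

**Keywords:** Inexact Newton method; Banach space; semilocal convergence; center-Lipschitz condition; majorizing sequence; extremal operator

**Abstract.** We study the Inexact Newton Method (INM) in Banach spaces under a Lipschitz condition with constant $L$, a center-Lipschitz condition with constant $L_0$, and a residual control of order $1+\phi\in[1,2]$ with forcing term $\eta$. Let $a$ bound the first Newton step and put $\theta=\eta a^\phi$. We prove a semilocal convergence theorem that contains the theorem of Argyros and Khattri (2014) for all values of these constants. If $0<\theta<1$ and $L/L_0\ge5+6/\theta$, the new criterion is necessary as well as sufficient for convergence in all Banach spaces. Whenever it fails in this range, we construct an operator on $\ell_\infty$ with the given constants for which an admissible (INM) sequence does not converge to a solution. Outside this range we prove only its sufficiency. We also obtain the explicit sufficient condition $(4+3\theta)L_0a\le1-\theta$, which does not involve $L$.

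## 1. Introduction

We consider the approximation of a solution $x^*$ of
$$F(x)=0,\tag{1.1}$$
where $F$ is a continuously Fréchet differentiable operator from an open convex subset $D$ of a Banach space $X$ into a Banach space $Y$. A semilocal theorem deduces the convergence of an iteration from data around its starting point $x_0$. For Newton's method the model result is Kantorovich's theorem [2]. In large problems the Newton equation is solved only approximately, which leads to the Inexact Newton Method (**INM**) [3].

**Algorithm 1.** For $n=0,1,2,\dots$, find $w_n$ with $F'(x_n)w_n=-F(x_n)+z_n$, where $z_n$ is the residual, and set $x_{n+1}=x_n+w_n$.

Write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. Given $a>0$, $0<L_0\le L$, $\eta\ge0$ and $\phi\in[0,1]$, we use the following conditions, called (**C**):

- $(C_1)$ $F'(x_0)$ has a bounded inverse and $\|F'(x_0)^{-1}F(x_0)\|\le a$;
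- $(C_2)$ $\|F'(x_0)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ for $x,y\in D$;
- $(C_2')$ $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$ for $x\in D$;
- $(C_3)$ $\|F'(x_0)^{-1}z_n\|\le\eta\|F'(x_0)^{-1}F(x_n)\|^{1+\phi}$ for all $n$.

Guo [4] and Shen and Li [5] gave criteria in terms of $L$ alone. Ferreira and Svaiter [6] treated $\phi=0$ under a majorant condition; in the Lipschitz case their criterion is $2La\le(1-\eta)^2/(1+\eta)^2$.

Argyros and Khattri [1] improved on [5] by using $L_0$ to bound the inverses. Put $b=\eta^{1/(1+\phi)}$, $s_0=0$, $s_1=(1+b)a$, $\delta_n=s_{n+1}-s_n$ and
$$\delta_{n+1}=\frac{(1+b)L\delta_n^2+2\eta(1+b)^{-\phi}\delta_n^{1+\phi}}{2(1-L_0s_{n+1})}.\tag{1.2}$$
Their Theorem 3.1 gives convergence, with $\|x_n-x^*\|\le s^*-s_n$ and $s^*=\lim s_n$, provided that the iterates lie in $D$ and
$$\eta<1,\qquad ab\le1,\qquad L_0s_n<1\quad\text{for all }n.\tag{1.3}$$
Later refinements use a center-majorant function [7] or restricted convergence domains [8]. All these criteria are sufficient conditions. We know of no earlier criterion for (INM) with $L_0<L$ that has been shown to be necessary.

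We compare (INM) with the modified Newton method, whose convergence needs only $(C_2')$ and $2L_0a\le1$ (Dennis [9]). Exact Newton steps under center conditions alone were studied by Gutiérrez and Hernández [10], and Argyros [11] ran the exact and modified methods in succession. Our lower bound interpolates prescribed values and derivatives at the iterates, an idea familiar from performance estimation [12].

With $\theta=\eta a^\phi$, the results are as follows.

1. A criterion (K) gives convergence for all values of the constants. It is implied by (1.3), and its error bounds are at least as tight (Lemma 2.4 and Theorem 3.1).
2. If
$$0<\theta<1\qquad\text{and}\qquad L/L_0\ge5+6/\theta,\tag{1.4}$$
then (K) is **necessary and sufficient** for convergence on the class (C), taken over all Banach spaces (Theorem 4.1). In this range no criterion in terms of $a,L_0,L,\eta,\phi$ can be weaker.
3. The condition $(4+3\theta)L_0a\le1-\theta$ suffices, however large $L$ is (Corollary 3.2). By contrast, (1.3) forces $La<2$.
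4. For fixed $\phi$ and fixed $L/L_0>11$, we find the asymptotic value of the exact threshold for $L_0a$ as $\theta\to1$ (Corollary 4.4).

We do not prove that (K) is necessary outside (1.4). In particular, we do not prove it for $\eta=0$. The paper [1] assumes two derivatives but uses only one, and our extremal operator has a Lipschitz first derivative.

Section 2 studies the majorizing sequences. Section 3 proves convergence and Section 4 proves necessity. Section 5 contains numerical examples.

## 2. Majorizing sequences and their convergence

We measure lengths in units of $1/L_0$. Set
$$h=L_0a,\qquad \rho=L/L_0,\qquad \kappa=\rho+1,\qquad \omega(r)=\theta h\,(r/h)^{1+\phi},\qquad f(t)=h-t+\tfrac12t^2 .$$
Assume $h\le\frac12$. This is needed, since otherwise $a-x+L_0x^2/2$ has no real zero. The sequence
$$m_0=0,\qquad m_{n+1}=m_n+f(m_n)=h+\tfrac12m_n^2$$
increases strictly to $m^*=1-\sqrt{1-2h}$.

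For $0\le m\le m^*$, $p\ge0$ and $t=m+p$, define
$$\Psi(m,p)=\int_0^p\min\{\rho\sigma,\,2t-\sigma\}\,d\sigma,\qquad R(m,p)=f(m)+p+mp+\tfrac12p^2,$$
$$T(m,p)=\frac{\Psi(m,p)+tf(m)+\omega(R(m,p))}{1-t}.\tag{2.1}$$
We put $T=+\infty$ if $t\ge1$. With $s=2t/\kappa$, we have
$$\Psi(m,p)=2tp-\tfrac12p^2-ts\qquad\text{whenever } s\le p.\tag{2.2}$$
Our main sequence is
$$p_0=0,\qquad p_{n+1}=T(m_n,p_n),\qquad\text{so that } p_1=\theta h.\tag{2.3}$$

We combine it with step-by-step estimates. Let $t_0=0$, $r_0=h$, $\rho_0=1$, and $\rho_n=\rho$ for $n\ge1$. As long as $t_n<1$, define
$$\begin{aligned}
d_n&=\frac{r_n+\omega(r_n)}{1-t_n},\\
t_{n+1}&=\min\{m_{n+1}+p_{n+1},\ \ t_n+d_n,\ \ h+\tfrac12t_n^2+t_nd_n+\omega(r_n)\},\\
r_{n+1}&=\min\{R(m_{n+1},p_{n+1}),\ \ \omega(r_n)+\tfrac12\rho_nd_n^2\}.
\end{aligned}\tag{2.4}$$
The convergence criterion is
$$h\le\tfrac12,\qquad t_n<1\ \text{ for all }n,\qquad r_n\to0.\tag{K}$$
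If $p_n\to0$, then every $p_n$ is finite, so $m_n+p_n<1$ for all $n$. Hence **$p_n\to0$ implies (K)**.

Let $T_0$ be obtained from $T$ by replacing $f(m)$ by $0$, both in (2.1) and in $R$. Then $T_0\le T$ and $T_0(m^*,\cdot)=T(m^*,\cdot)$. The function $T$ is nondecreasing in $p$. The quotient $T_0(m,p)/p$ is nondecreasing in both variables, as the substitution $\sigma=\tau p$ in $\Psi$ shows.

**Lemma 2.1.** *Let $q>0$.*

1. *If $T(m^*,q)<q$ and $p_n\le q$ for all large $n$, then $p_n\to0$.*
2. *If $T_0(m_n,q)>q$ and $p_k\ge q$ for some $k\ge n$, then the sequence (2.3) reaches $+\infty$.*
3. *If $\rho\ge2$, $\theta\le1$ and every $p_n$ is finite, then $p_n\le m_n$ for all $n$.*

**Proof.** (1) The number $\bar p=\limsup p_n\le q$ satisfies $\bar p\le T(m^*,\bar p)$. Since $T(m^*,p)<p$ on $(0,q]$, we get $\bar p=0$.

(2) From index $k$ on, each step multiplies the sequence by at least $T_0(m_n,q)/q>1$.

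(3) The claim holds for $n=0,1$. Suppose that $p_n\le m:=m_n$ and $p_{n+1}>q:=m_{n+1}=m+f(m)$. Since $\rho\ge2$,
$$\Psi(m,q)\ge\Psi(m,m)+2mf(m).$$
Also $q+mq+q^2/2\ge R(m,m)$. Therefore $T_0(m,q)\ge T(m,m)\ge p_{n+1}>q$, and (2) gives a contradiction. $\square$

In the range (1.4), convergence of $\{p_n\}$ can be recognized after finitely many steps. Note first that $m^*\le\frac32h$ if $h\le\frac25$. Under (1.4) it follows that
$$\rho\ge5+4m/p\quad\text{and}\quad s<p/2\qquad\text{for } h\le\tfrac25,\ \ m\le m^*,\ \ p\ge p_1.\tag{2.5}$$

**Lemma 2.2.** *Assume (1.4) and $h\le\frac25$. If $p_n<p_1$ for some $n\ge2$, then $h<\frac25$ and $p_n\to0$.*

**Proof.** Put $\pi=p_1=\theta h$. For $m\in[h,m^*]$ and $t=m+\pi$, let
$$\Phi(m)=\Psi(m,\pi)+tf(m)+\omega(R(m,\pi))-(1-t)\pi .$$
Then $\Phi(m)<0$ if and only if $T(m,\pi)<\pi$. We claim that $\Phi'(m)<0$ wherever $\Phi(m)\le0$.

At such a point, (2.2) and (2.5) give $\frac32t\pi-\frac12\pi^2\le(1-t)\pi$, that is,
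$$\tfrac52m+2\pi\le1.\tag{2.6}$$
Let $x=\pi/m\le\theta$. By (2.6), $\pi+\frac32m\le\frac35$ and $(1-t)/m\ge x+\frac32$. Since $R\ge\pi$ and $(1+\phi)\theta^{1+\phi}$ is log-concave in $\phi$,
$$\omega'(R)\ge(1+\phi)\theta^{1+\phi}\ge\min\{\theta,2\theta^2\}\ge\min\{x,2x^2\}.$$
Moreover $\partial_m\Psi\le2\pi$, $f(m)\le m^2/2$ and $\partial_mR=-(1-t)$. Hence
$$\frac{\Phi'(m)}m\le2x-1+\pi+\tfrac32m-\omega'(R)\frac{1-t}m\le2x-\tfrac25-\left(x+\tfrac32\right)\min\{x,2x^2\}.$$
For $x\le\frac12$, the right side is at most $2x-\frac25-3x^2<0$. For $x\ge\frac12$, it is at most $-\frac25$. This proves the claim.

Let $N\ge1$ be the first index with $p_{N+1}<\pi$. Then $p_N\ge\pi$, so $\Phi(m_N)<0$, and (2.6) gives $h\le m_N<\frac25$. By the claim, $\Phi<0$ on $[m_N,m^*]$. Thus $p_n<\pi$ for all $n>N$, and Lemma 2.1(1) applies. $\square$

**Lemma 2.3.** *Suppose that $(4+3\theta)h\le1-\theta$, and let $e_n=m^*-m_n+p_n$. There is $q<1$, independent of $\rho$, such that $e_n\le q^{n-1}h$ for $n\ge1$.*

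**Proof.** Since $h\le\frac14$, we have $m^*\le1.2h$ and $m^*-h=m^{*2}/2\le0.7h^2$. Since $\theta\le1-4h$, we have $e_1=m^*-h+\theta h\le h(1-3.3h)$. Consequently $e_1(1+m^*+e_1/2)\le h$.

Suppose that $e_n\le e_1$. Write $p=p_n$, $t=m_n+p$, $\epsilon=m^*-m_n$ and $\epsilon'=m^*-m_{n+1}\le m^*\epsilon$. Then $f(m_n)\le\epsilon$, and
$$R:=R(m_n,p)\le e_n(1+m^*+e_1/2)\le h.$$
Hence $\omega(R)\le\theta R$. Using $\Psi\le2tp-p^2/2$ and $t\le m^*+p$, we obtain
$$(1-t)e_{n+1}\le p(2m^*+\tfrac32p)+(2m^*+p)\epsilon+\theta R .$$
Thus $e_{n+1}\le qe_n$, where
$$q=\frac{2m^*+\frac32e_1+\theta(1+m^*+e_1/2)}{1-m^*-e_1}.$$
The inequality $q<1$ is equivalent to
$$h\left(3+\tfrac72\theta+\tfrac12\theta^2\right)+(m^*-h)\left(\tfrac{11}2+\tfrac32\theta\right)<1-\theta .$$
The second summand is less than $h^2(4+3\theta)\le h(1-\theta)$. So the left side is less than $h(4+3\theta)\le1-\theta$. $\square$

**Lemma 2.4.** *Condition (1.3) implies (K). Moreover, $t_n\le L_0s_n$, $d_n\le L_0\delta_n$ and $m^*\le L_0s^*$.*

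**Proof.** In this proof, write $s_n,\delta_n$ for $L_0s_n,L_0\delta_n$. Then (1.2) reads
$$(1-s_{n+1})\delta_{n+1}=(1+b)\left[\tfrac12\rho\delta_n^2+\omega\big(\delta_n/(1+b)\big)\right].\tag{2.7}$$
If $\delta_{n+1}\ge\delta_n$ for one index, the same holds for all later indices, contradicting (1.3). Hence $\delta_n\le\delta_0=(1+b)h$.

The identity $f(s_{n+1})=f(s_n)-(1-s_n)\delta_n+\delta_n^2/2$ gives $f(s_n)\le(1-s_n)\delta_n$ by induction. Thus $f(s^*)\le0$, so $h\le\frac12$ and $m^*\le s^*$.

Next, $\theta=b(ab)^\phi\le b$. Suppose that $t_n\le s_n$ and $(1+b)r_n\le(1-s_n)\delta_n$, as is true for $n=0$. Then $r_n\le h$, so $\omega(r_n)\le br_n$ and $d_n\le\delta_n$. By (2.4) and (2.7), both inequalities hold for $n+1$. Finally, $r_n\le\delta_n\to0$. $\square$

**Remark 2.5.** The same proof covers the finer sequence [1, (2.44)], in which $L_0$ replaces $L$ in the formula for $\delta_1$.

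Condition (1.3) forces $\delta_1<\delta_0$, and hence $La<2$. For $\phi=0$ it also forces $\eta\le1-L_0s^*$ and $s^*\ge s_1/(1-\eta)$, and hence $(1+\eta)L_0a\le(1-\eta)^2$. Lemma 2.3 removes the first restriction and makes the second linear in $1-\eta$.

## 3. Semilocal convergence of (INM)

**Theorem 3.1.** *Assume (C) and (K). Let $\tau=\max\{m^*,\sup_nt_n\}\le1$, and suppose that $B=\overline U(x_0,\tau/L_0)\subset D$. Then every $F'(x_n)$ is invertible, and the sequence generated by Algorithm 1 remains in $B$. It converges to a solution $x^*\in\overline U(x_0,m^*/L_0)$ of (1.1), which is the only solution in $B$. For all $n$,*
$$L_0\|x_n-x_0\|\le t_n,\qquad L_0\|F'(x_0)^{-1}F(x_n)\|\le r_n,\qquad L_0\|x_{n+1}-x_n\|\le d_n,$$
$$L_0\|x_n-x^*\|\le\min\Big\{m^*-m_n+p_n,\ \sum_{k\ge n}d_k\Big\}.\tag{3.1}$$
*Conditions $(C_2)$ and $(C_2')$ are needed only on $B$.*

**Proof.** Define $G(x)=x-L_0F'(x_0)^{-1}F(x_0+x/L_0)$. Replace $x_n$ by $L_0(x_n-x_0)$, $w_n$ by $L_0w_n$, and $z_n$ by $L_0F'(x_0)^{-1}z_n$. Then $x_0=0$, and on $\overline U(0,\tau)$,
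$$\|G(0)\|\le h,\qquad\|G'(x)\|\le\|x\|,\qquad\|G'(x)-G'(y)\|\le\rho\|x-y\|.\tag{3.2}$$
With $A_n=G'(x_n)$, the algorithm becomes
$$x_{n+1}=G(x_n)+A_nw_n+z_n,\qquad\|z_n\|\le\omega(\|x_n-G(x_n)\|).\tag{3.3}$$

Let $x,y\in\overline U(0,\tau)$ with $\|y\|\le m\le m^*$ and $\|x-y\|\le p$. Then $\|x-\sigma(x-y)\|\le m+p-\sigma p$ for $\sigma\in[0,1]$. Integrate along this segment, bounding a difference of derivatives by the better of the two estimates in (3.2). This gives
$$\|G(x)-G(y)\|\le mp+\tfrac12p^2,\qquad\|G(x)-G(y)-G'(x)(x-y)\|\le\Psi(m,p).\tag{3.4}$$

Let $y_0=0$ and $y_{n+1}=G(y_n)$ be the modified Newton iterates. By (3.4) and induction, $\|y_{n+1}-y_n\|\le m_{n+1}-m_n=f(m_n)$. So $y_n$ converges to a fixed point $x^*$ of $G$, with $\|y_n\|\le m_n$ and $\|x^*-y_n\|\le m^*-m_n$.

We show by induction that
$$\|x_n\|\le t_n,\qquad\|x_n-G(x_n)\|\le r_n,\qquad\|x_n-y_n\|\le p_n.\tag{3.5}$$
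This holds for $n=0$. Assume it for $n$. Then $\|A_n\|\le t_n<1$, so $I-A_n$ is invertible and $\|w_n\|\le d_n$. From (3.3),
$$(I-A_n)(x_{n+1}-y_{n+1})=\big[G(x_n)-G(y_n)-A_n(x_n-y_n)\big]+A_n(y_{n+1}-y_n)+z_n .$$
Since $t_n\le m_n+p_n$ and $r_n\le R(m_n,p_n)$, (3.4) gives $\|x_{n+1}-y_{n+1}\|\le p_{n+1}$.

This estimate, the identity $x_{n+1}=x_n+w_n$, and (3.3) together with $\|G(x_n)\|\le h+t_n^2/2$ give the three bounds in the definition of $t_{n+1}$. In particular $\|x_{n+1}\|\le\tau$. The two bounds in the definition of $r_{n+1}$ follow from
$$\begin{aligned}x_{n+1}-G(x_{n+1})&=(x_{n+1}-y_{n+1})-(y_{n+2}-y_{n+1})-\big(G(x_{n+1})-G(y_{n+1})\big)\\&=z_n-\big[G(x_{n+1})-G(x_n)-A_nw_n\big].\end{aligned}$$
For $n=0$, the last bracket is estimated by the center condition. This proves (3.5).

Finally, let $\|x\|\le\tau\le1$. Then $\|G(x)-G(y_k)\|\le\frac12(1+m_k)\|x-y_k\|$. By convexity, $f(m_k)\le(1-m_k)(m^*-m_k)$. Hence, for every $k$,
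$$\|x-x^*\|\le\frac{2\|x-G(x)\|}{1-m_k}+3(m^*-m_k).$$
Letting $k\to\infty$ proves uniqueness. Taking $x=x_n$, and letting first $n$ and then $k$ tend to infinity, proves $x_n\to x^*$. Estimate (3.1) follows from the bounds already obtained. $\square$

By Lemma 2.4, this theorem contains [1, Theorem 3.1] and its error estimate.

**Corollary 3.2.** *Assume $(C_1)$, $(C_2')$, $(C_3)$, $\overline U(x_0,2.2a)\subset D$ and*
$$(4+3\theta)L_0a\le1-\theta.\tag{3.6}$$
*Then (INM) converges to a solution $x^*$, and $\|x_n-x^*\|\le q^{n-1}a$ for $n\ge1$, with $q<1$ as in Lemma 2.3.*

**Proof.** Take $\rho=\infty$. That is, use only $2t-\sigma$ in $\Psi$ and only the first entry in $r_{n+1}$. The proofs of Lemma 2.3 and Theorem 3.1 remain valid and do not use $(C_2)$. Also $\tau\le m^*+h\le2.2h$. $\square$

## 4. Necessity of the criterion

**Theorem 4.1.** *Let $0<\theta<1$ and $L/L_0\ge5+6/\theta$. The following are equivalent.*

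- *(a) For all Banach spaces and all problems satisfying (C) with $\overline U(x_0,1/L_0)\subset D$, every sequence generated by Algorithm 1 converges to a solution.*
- *(b) Criterion (K) holds.*
- *(c) $L_0a<\frac25$, and $p_n<p_1$ for some $n\ge2$.*

*If they fail, there is a problem satisfying (C) with $D=X=Y=\ell_\infty$ and $F'(x_0)=I$ that has a solution, but for which all $F'(x_n)$ are invertible and $\|F(x_n)\|\ge\theta a$ for all $n$.*

The operator is assembled from two functions on the plane. Call a $C^1$ function $g(u,v)$ *admissible* if
$$\max\{|g_u|,|g_v|\}\le|u|+|v|,$$
and $g_u,g_v$ are $\rho$-Lipschitz for the norm $|u|+|v|$. We write $x_+=\max\{x,0\}$.

**Lemma 4.2.** *Let $0<p\le m$, $\rho\ge5+4m/p$, $t=m+p$ and $s=2t/\kappa$. There are $C^1$ functions $H,W$ on $\mathbb R^2$, vanishing for $v\le0$, with the following properties.*

1. *$H=0$ for $u+v\le m$, and $W=0$ for $u-v\ge m$.*
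2. *The functions $g^+=\frac12(u+v)^2-H$ and $g^-=\frac12(u-v)^2+W$ are admissible.*
3. *At $(m,p)$,*
$$g^+=\tfrac12t^2-ts,\qquad g^-=m^2-g^+,\qquad\nabla g^+=-\nabla g^-=(t,-t).$$

**Proof.** Put $\lambda=2t/p$, $\nu=\lambda-2=2m/p$, $\mu=m/t$ and $c=\kappa\mu$. The hypotheses give
$$\kappa\ge10,\qquad4\le\lambda\le\tfrac12\kappa-1,\qquad\tfrac12\kappa\le c\le\kappa-4,\qquad s<p/2,\qquad cs=2m,\qquad\mu\lambda=\nu .$$

We use the following observation. Let $k$ be continuous, affine on each of finitely many polygons, and zero for $v\le0$. Suppose that its gradient has no jump across a vertical segment. Then $I(u,v)=\int_0^vk(u,w)\,dw$ is $C^1$ and piecewise quadratic, with $I_v=k$ and $I_u=\int_0^vk_u\,dw$. On each piece,
$$I_{vv}=k_v,\qquad I_{uv}=k_u,\qquad I_{uu}=\sum\frac{[k_u]^2}{[k_v]}.\tag{4.1}$$
The sum runs over the edges crossed by the vertical line below $(u,v)$, and $[\cdot]$ denotes the jump in the upward direction. Indeed, an edge $v=v_e(u)$ contributes $[k_u](v-v_e(u))_+$ to $I_u$, and continuity of $k$ gives $v_e'=-[k_u]/[k_v]$.

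To verify the Lipschitz condition, it suffices to bound all second partial derivatives by $\rho=\kappa-1$ in absolute value.

*The function $H$.* Let $H=\int_0^vj(u,w)\,dw$, where
$$j=\max\big\{0,\ \min\{\kappa(v-p+s),\ \lambda(u+v-m),\ 2t\}\big\}.$$
Then $H=0$ for $u+v\le m$. Since $0\le j_u\le j_v$ almost everywhere,
$$0\le H_u\le H_v=j\le2(u+v)_+ .$$
This gives the gradient bound for $g^+$.

We have $H_{vv}\in[0,\kappa]$ and $H_{uv}\in[0,\lambda]$. The possible nonzero terms in (4.1) are $\lambda$ or $-\lambda^2/(\kappa-\lambda)$, followed by $-\lambda$. Thus $H_{uu}\in[-2\lambda,\lambda]$. As $1+2\lambda\le\rho$, the function $g^+$ is admissible.

On the line $u=m$, for $v\le p$, we have $j=\kappa(v-p+s)_+$, and $j_u=0$ except at finitely many points. Hence $H=ts$, $H_u=0$ and $H_v=2t$ at $(m,p)$, as required.

*The function $W$.* With $\xi=u-m$, define
$$\ell_1=-4(v-\xi),\qquad\ell_2=-2v,\qquad\ell_3=2m+(\kappa-2)(v-p)-c\xi,$$
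$$\ell_4=\nu(v-\xi),\qquad\ell_5=\nu v+2\xi,\qquad\ell_6=2u .$$
Let $W=\int_0^vk(u,w)\,dw$, where
$$k=\begin{cases}0,&v\le\xi_+,\\ \max\{\ell_2,\min\{\ell_3,\ell_5,\ell_6\}\},&\xi\le0\le v,\\ \min\{\max\{\ell_1,\ell_2,\ell_3\},\ell_4,\ell_6\},&0\le\xi\le v.\end{cases}$$
Then $W=0$ for $u-v\ge m$. We record the identities
$$\ell_3-\ell_2=\kappa(v-p+s-\mu\xi),\qquad\ell_3-\ell_4=(\kappa-\lambda)(v-p-\mu\xi),$$
$$\ell_3-\ell_5=(\kappa-\lambda)(v-p)-(c+2)\xi,\qquad\ell_5-\ell_6=\nu(v-p).$$

The function $k$ is continuous. Near a point $(m,v)$, on both sides of $\xi=0$, it equals $\ell_2$ if $0<v<p-s$, $\ell_3$ if $p-s<v<p$, and $\ell_6$ if $v>p$. So $\xi=0$ carries no edge. In each open half-plane the functions $\ell_i$ in use have distinct $v$-slopes, so no other edge is vertical.

At $(m,p)$ we obtain $W=ts-p^2$, $W_v=2m$ and $W_u=-cs=-2m$. This is assertion 3 for $g^-$.

Going upward from $v=\xi_+$, the successive affine pieces of $k$ are:

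- for $\xi<0$: $(\ell_2,\ell_3,\ell_5,\ell_6)$, or $(\ell_2,\ell_5,\ell_6)$, or $(\ell_2,\ell_6)$;
- for $\xi>0$: $(\ell_1,\ell_2,\ell_3,\ell_4,\ell_6)$, or $(\ell_1,\ell_3,\ell_4,\ell_6)$, or $(\ell_4,\ell_6)$.

*Gradient bound for $g^-$.* It suffices to prove, for $v>0$,
$$-2v\le k\le2u_+,\qquad-2u_+\le W_u\le2v.$$
The bounds on $k$ follow from its definition. We have $k_u\le2$ except on the piece $\ell_1$. That piece comes first and lies in $v\le2\xi$, where $4(v-\xi)\le2v$. Hence $W_u\le2v$.

For the lower bound with $\xi<0$, only $\ell_3$ has a negative $u$-slope. By the identities above, its vertical length is at most $\big(s+\xi\lambda/(\kappa-\lambda)\big)_+$. Since $c\lambda=\kappa\nu\ge2\kappa$, we get $W_u\ge-(2m+2\xi)_+=-2u_+$.

For $\xi>0$, use $W_u+k=\int_0^v(k_u+k_v)\,dw$. The integrand is nonnegative except on $\ell_2$, where it equals $-2$. If $\ell_2$ does not occur, then $W_u\ge-k\ge-2u$.

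If $\ell_2$ occurs, its length is at most $p-s$, and $\ell_3$ has length exactly $s$. Up to the top of $\ell_3$, we have $W_u\ge-cs\ge-2u$. Above it,
$$W_u+k\ge-2(p-s)+(\kappa-2-c)s=0,$$
so again $W_u\ge-2u$.

*Second derivatives of $g^-$.* We have $k_v\in[-4,\kappa-2]$ and $k_u\in[-c,4]$, which bound $g^-_{vv}$ and $g^-_{uv}$ by $\rho$ in absolute value. It remains to show that $W_{uu}\in[-\kappa,\kappa-2]$.

For $\xi<0$, the values given by (4.1) are $0$, $2$, $4/\lambda$, $c^2/\kappa$ and
$$\frac{c^2}\kappa-\frac{(c+2)^2}{\kappa-\lambda}\ \ge\ \frac{8-(c+4)^2}\kappa\ \ge\ -\kappa .$$
All of them lie in the required interval.

For $\xi>0$, the values on $\ell_1$ and $\ell_2$ are $-4$ and $4$. The value on $\ell_3$ is
$$4+\frac{c^2}{\kappa}\qquad\text{or}\qquad-4+\frac{(c+4)^2}{\kappa+2},$$
and both numbers lie in $[\kappa\mu^2-2,\kappa-2]$. The next two edges add $-\mu^2(\kappa-\lambda)$ and $-\lambda^2/\nu$. Since $\lambda^2/\nu\le\nu+6$, the sum stays at least $-\nu-8\ge-\kappa$. For the pattern $(\ell_4,\ell_6)$, the values are $\nu$ and $\nu-\lambda^2/\nu\ge-6$. Thus $g^-$ is admissible. $\square$

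**Lemma 4.3.** *Assume (1.4), $h\le\frac25$, and $p_1\le p_n\le m_n$ for all $n\ge1$. There are a $C^1$ map $G:\ell_\infty\to\ell_\infty$ satisfying (3.2) everywhere and a sequence satisfying (3.3), with $x_0=0$, such that*
$$\|x_n\|=m_n+p_n<1,\qquad\|x_n-G(x_n)\|=R(m_n,p_n)\qquad\text{for all }n.$$

**Proof.** Label the coordinate functionals of the real space $\ell_\infty$ as $\alpha_0,\alpha_1,\dots$ and $\beta_1,\beta_2,\dots$. For $n\ge1$, set
$$u_n=\tfrac12(\alpha_{n-1}+\alpha_n),\qquad v_n=\tfrac12(\alpha_{n-1}-\alpha_n).$$
Then $|u_n(x)|+|v_n(x)|\le\|x\|$. By (2.5), Lemma 4.2 applies to $(m_n,p_n)$. Let $H_n,W_n,g_n^\pm$ be its functions composed with $(u_n,v_n)$, and let $W_0=0$. Define $G$ by $\alpha_0\circ G=h$ and, for $n\ge1$,
$$\alpha_n\circ G=h+\tfrac12\alpha_{n-1}^2+W_{n-1}-H_n,\qquad\beta_n\circ G=h+\tfrac12\alpha_{n-1}^2+W_{n-1}.$$

We have $\beta_{n+1}\circ G=h+g_n^-$ everywhere. By Lemma 4.2(1), the function $\alpha_{n+1}\circ G$ equals
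$$h+g_n^-\ \text{ on }\{\alpha_n<m_{n+1}\},\qquad h+g_{n+1}^+\ \text{ on }\{\alpha_n>m_n\}.$$
These two open sets cover the space. Also $\alpha_1\circ G=h+g_1^+$ and $\beta_1\circ G=h+\alpha_0^2/2$.

So every coordinate of $G$ has a $\rho$-Lipschitz derivative whose norm at $x$ is at most $\|x\|$. These bounds are uniform in the coordinate. Therefore $G$ is $C^1$ and satisfies (3.2), with $G(0)=h(1,1,\dots)$.

Put $\zeta_n=\omega(R(m_n,p_n))$. Let $z_n$ have the coordinates
$$\alpha_n(z_n)=\zeta_n,\qquad\alpha_{n+1}(z_n)=\beta_{n+1}(z_n)=-\zeta_n,$$
and all other coordinates zero. We show by induction that, for $n\ge1$, the residuals $z_0,\dots,z_{n-1}$ satisfy (3.3) and
$$\alpha_{n-1}(x_n)=m_n+p_n,\qquad\alpha_n(x_n)=\beta_n(x_n)=m_n-p_n.\tag{4.2}$$
For $n=1$, this follows from $x_1=G(0)+z_0$ and $\zeta_0=p_1$.

Assume it for $n$. Write $m=m_n$, $p=p_n$, $t=m+p$, $s=2t/\kappa$ and $R=R(m,p)$. Here $t<1$, because $p_{n+1}$ is finite. The induction proving (3.5) did not use $r_n\to0$, so it gives $\|x_n\|\le t$ and $\|x_n-G(x_n)\|\le R$. On the other hand, $\alpha_{n-1}(x_n)=t$ and
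$$\beta_n(G(x_n)-x_n)=h+\tfrac12t^2-m+p=R .$$
Thus both bounds are equalities. In particular $I-A_n$ is invertible, and $z_n$ satisfies the residual control.

We have $(u_n,v_n)(x_n)=(m,p)$. Near $x_n$,
$$\alpha_n\circ G=h+g_n^+,\qquad\alpha_{n+1}\circ G=\beta_{n+1}\circ G=h+g_n^-.$$
The derivatives of $g_n^\pm$ at $x_n$ are $\pm t(u_n-v_n)=\pm t\alpha_n$. With $\delta=\alpha_n(w_n)$, the $\alpha_n$-coordinate of (3.3) is
$$m-p+\delta=h+\tfrac12t^2-ts+t\delta+\zeta_n .$$
By (2.1) and (2.2),
$$(1-t)\delta=R-ts+\zeta_n=(1-t)\big(p+f(m)+p_{n+1}\big).$$
Hence $\alpha_n(x_{n+1})=m_{n+1}+p_{n+1}$. Adding the $\alpha_n$- and $\alpha_{n+1}$-coordinates of (3.3) gives
$$\alpha_n(x_{n+1})+\alpha_{n+1}(x_{n+1})=2h+m^2=2m_{n+1}.$$
The same holds with $\beta_{n+1}$ in place of $\alpha_{n+1}$. This proves (4.2) for $n+1$. $\square$

**Proof of Theorem 4.1.** Lemma 2.2 gives (c)$\Rightarrow$(b), and Theorem 3.1 gives (b)$\Rightarrow$(a).

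Suppose that (c) fails. Keep $\rho,\theta,\phi$ fixed, and replace $h$ by a parameter $h'$ ranging over $J=(0,\min\{h,\frac25\}]$. Each $p_n$ is a continuous function of $h'$ with values in $[0,\infty]$. Hence the sets
$$O_1=\{h':p_n<p_1\text{ for some }n\ge2\},\qquad O_2=\{h':p_n>1\text{ for some }n\}$$
are open in $J$. They are disjoint by Lemma 2.2.

The set $O_1$ contains all small $h'$, by Lemma 2.3. It does not contain the right endpoint of $J$, by the failure of (c) and Lemma 2.2. Since $J$ is connected, some $h'\in J$ lies in neither set. For this value, Lemma 2.1(3) gives $p_1\le p_n\le m_n$ for all $n\ge1$.

Take $G$ from Lemma 4.3 for this $h'$. Put $L_0'=h'/a\le L_0$ and
$$F(x)=x-G(L_0'x)/L_0'.$$
Then $F$ and the rescaled sequence satisfy (C) with the constants $a,L_0',\rho L_0',\eta,\phi$, and therefore with the given constants. The map $G$ fixes $m^*(1,1,\dots)$, so $F$ has a zero. All $F'(x_n)$ are invertible, and
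$$\|F(x_n)\|=R(m_n,p_n)/L_0'\ge\theta a\qquad\text{for all }n.$$
Thus (a) fails. $\square$

Fix $\rho,\theta,\phi$ subject to (1.4). Property (a) persists when $h$ decreases, and (c) is an open condition. So convergence is guaranteed exactly for $L_0a$ in an interval $(0,h^*)$, where $h^*=h^*(\rho,\theta,\phi)$.

**Corollary 4.4.** *For fixed $\rho>11$ and $\phi\in[0,1]$,*
$$\lim_{\theta\uparrow1}\frac{1-\theta}{h^*(\rho,\theta,\phi)}=\gamma^*:=2+\frac{5\rho-3}{(1+\phi)(\rho+1)}.$$

**Proof.** Fix $\gamma>0$, put $1-\theta=\gamma h$, and let $h\to0$. For bounded $x$, uniformly in $m\in[h,m^*]$, formulas (2.1) and (2.2) give
$$T(m,h+xh^2)=h+h^2\Big[-\gamma+(1+\phi)\Big(x+\frac32+\frac{f(m)}{h^2}\Big)+\frac{11}2-\frac8\kappa\Big]+O(h^3).$$
We have $p_1=h-\gamma h^2$ and $f(m_1)=h^2/2$, while $f(m)=O(h^3)$ on $[m_2,m^*]$. Applying the expansion twice yields
$$T(m,p_2)-p_2=(1+\phi)^2(\gamma^*-\gamma)h^2+O(h^3),\qquad m\in[m_2,m^*].$$
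Let $h$ be small. If $\gamma>\gamma^*$, then $p_n\to0$ by Lemma 2.1(1), so $h<h^*$. If $\gamma<\gamma^*$, then $p_n\ge p_2>0$ for all $n\ge2$. In that case (c) fails by Lemma 2.2, so $h\ge h^*$. $\square$

For $\phi=0$, the limit is $7-8/(\rho+1)$. Thus the value $7$ of the coefficient $4+3\theta$ at $\theta=1$ is best possible in a criterion independent of $L$.

**Remark 4.5.** The order $1-\theta$ in (3.6) is correct for every $\rho\ge1$: convergence can fail if $0\le\theta<1$ and $h\ge3(1-\theta)$. We may assume $h\le\frac12$, so that $\theta\ge\frac56$.

On $\mathbb R^2$ with the sum norm, take $G(u,v)=(h+v^2/2,0)$. Let $y>0$ solve $y+\frac32y^2=\theta h$. Then $y\le\frac13$, and so $y\ge\frac23\theta h\ge2\theta(1-\theta)$. Put $x_n=(h-\frac32y^2,(-1)^ny)$ for $n\ge1$. Then $\|z_0\|=\theta h$, and for $n\ge1$,
$$\|z_n\|=y\le\theta^2(y+2y^2)\le\omega(y+2y^2)=\omega(\|x_n-G(x_n)\|).$$
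This cycle therefore satisfies (3.3).

## 5. Numerical examples

**Example 5.1.** Let $\phi=0$, $\eta=\frac12$ and $L=19L_0$, so that (1.4) holds. Rounded values of (2.3) are shown below.

| $h$ | $p_1$ | $p_2$ | $p_3$ | $p_4$ | $p_8$ | $p_9$ |
|---|---|---|---|---|---|---|
| 0.106 | 0.05300 | 0.05545 | 0.05546 | 0.05516 | 0.05303 | 0.05223 |
| 0.107 | 0.05350 | 0.05631 | 0.05673 | | | |

In the first row $p_9<p_1$. In the second row $T_0(m_3,p_3)\approx0.05685>p_3$, so Lemma 2.1(2) applies. Hence $0.106<h^*\le0.107$.

For comparison, the criterion of [6] requires $h<0.003$. Condition (1.3) requires $h<0.022$, because it forces $\delta_1<\delta_0$. The finer sequence of [1] requires $h<0.047$, because it forces $\delta_2<\delta_1$.

**Example 5.2.** Consider the boundary value problem
$$-x''=8\big(0.106+\psi(x)\big),\qquad x(0)=x(1)=0,\qquad\psi(y)=\int_0^y\sigma\cos\big(\sqrt{360}\,\ln|\sigma|\big)\,d\sigma .$$
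On $C[0,1]$ it takes the form $F(x)=x-8\mathcal G(0.106+\psi(x))=0$, where the Green operator $\mathcal G$ has norm $\frac18$.

For $x_0=0$, we have $F'(x_0)=I$, $a=0.106$, $L_0=1$ and $L=19$. Constant functions show that $L_0$ and $L$ are the least possible constants on every ball centered at $x_0$. Since $La>2$, condition (1.3) fails even for exact Newton steps. By Example 5.1, (INM) converges for every choice of residuals satisfying $\|z_n\|\le\frac12\|F(x_n)\|$.

**Example 5.3.** Criterion (K) also gains outside (1.4). Take $\eta=0$, $\rho=2$ and $h=0.47$. In units of $1/L_0$, the finer sequence of [1] has the terms $0.470,\ 0.678,\ 0.813,\ 0.911,\ 1.019$. So it fails, and with it (1.3).

From (2.4) we obtain $t_5<0.88$ and $d_5<0.023$. Induction gives $t_n<0.926$ and $d_{n+1}\le d_n/2$ for $n\ge5$. Thus (K) holds.

## 6. Conclusions

Comparing (INM) with the modified Newton method gives a semilocal convergence criterion that contains the criterion of [1] and uses the same constants. For $0<\theta<1$ and $L/L_0\ge5+6/\theta$, it describes exactly when convergence is guaranteed in all Banach spaces. We have not determined the exact criterion for smaller ratios $L/L_0$, for $\eta=0$, or for a fixed Hilbert or finite-dimensional space.
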